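# Strong Duality for Optimal Randomized Smoothing: A Lifted Linear Programming Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomized smoothing seeks the input-dependent noise that maximizes the average certified radius of a given classifier. Anderson, Pfrommer and Sojoudi bounded this nonconvex problem from below by a confidence surrogate, and proved strong duality for the one-point subproblems of a discretization. We prove strong duality, with attainment on both sides, for an undiscretized linear program that controls the average certified radius itself. The result holds for every norm and every data distribution with a finite optimum. The program is exact for two classes and for scalar inputs, and in no other case is it always exact. In general it is within a factor $2e$ of the optimum, whatever the dimension and the number of classes, and no universal factor below $2$ is possible. Given a finite sample and the best radius of each point taken alone, the optimum is computable in polynomial time for two classes, NP-hard to compute for three, and always approximable within $2e$.

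## 1. Introduction

Small, deliberately chosen changes to an input can alter the prediction of a neural network (Szegedy et al., 2014). Where errors are costly, a prediction should therefore come with a radius within which it provably cannot change.

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) provides such radii by averaging a base classifier over noise. No single noise distribution suits every input, so several works let the noise vary. Alfarra et al. (2020) tune a Gaussian variance at each input, and Súkeník et al. (2022) study when this gives valid certificates. Anderson & Sojoudi (2022) bias the noise of a binary classifier in a way that is optimal to first order.

Anderson et al. (2022) pose the general problem of maximizing the average certified radius over maps from inputs to noise distributions. They replace the radius by a linear lower bound, restrict the constraints, and discretize. Their main theorem is strong duality for each resulting subproblem, which involves a single data point. The dual value does not bound the optimal radius from above, and we show in Section 5 that maximizing the linear lower bound can lose an arbitrarily large factor.

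Duality is better understood for robust accuracy at one fixed attack radius. Bhagoji et al. (2019) and Pydi & Jog (2020) express the binary optimum through optimal transport. García Trillos et al. (2023) obtain a generalized barycenter dual for multiclass probabilistic classifiers. Zhang et al. (2026) compare probabilistic and deterministic optima for countable distributions and general attack sets, where the two can differ by a factor $n/2$ with $n$ classes. These results allow a different classifier at each radius, whereas the average radius requires one deterministic classifier to serve all radii. Béthune et al. (2022) do average over radii, using Kantorovich–Rubinstein duality. Their binary objective charges a negative radius for each error, which makes it linear.

In this work we treat the nonconvex objective directly. We describe the decision regions that smoothing can produce, and lift the problem by making the radius an extra coordinate of the data. The resulting linear program has no duality gap and determines the optimal average radius, exactly for two classes and within a universal constant in general (Theorem 2).

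### 1.1. Preliminaries

Fix any norm $\|\cdot\|$ on $\mathbb{R}^d$, with open and closed balls $B(x,t)$ and $\bar B(x,t)$. We write $a_+=\max\{a,0\}$, $\tau_xh=h(x+\cdot)$ and $\langle h,\eta\rangle=\int h\,d\eta$. The Borel probability measures on $X$ form $\mathcal P(X)$, with the metric given by $\|\eta\|_{\rm TV}=|\eta|(X)$.

The *depth* of $x$ in $S\subseteq\mathbb{R}^d$ is $\delta_S(x)=\inf\{\|x'-x\|:x'\notin S\}$. It is $1$-Lipschitz unless $S=\mathbb{R}^d$, and it satisfies $\delta_{\operatorname{int}S}=\delta_S$ and $\delta_{S\cap S'}=\min\{\delta_S,\delta_{S'}\}$. Two nonempty open balls meet exactly when their radii sum to more than the distance between their centers. Hence, for disjoint $S$ and $S'$,

$$\delta_S(x)>0,\quad\delta_{S'}(x')>0\quad\Longrightarrow\quad\delta_S(x)+\delta_{S'}(x')\le\|x-x'\|.\tag{1}$$

If $A_1,\dots,A_n$ are pairwise disjoint proper subsets of $\mathbb{R}^d$, then each point has positive depth in at most one of them, so (1) gives

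$$\sum_i|\delta_{A_i}(x)-\delta_{A_i}(x')|\le\|x-x'\|.\tag{2}$$

The appendices contain the proofs.

## 2. Problem Formulation

### 2.1. Input-Dependent Smoothing

Let $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$. Let $g\colon\mathbb{R}^d\to[0,1]^n$ be the base classifier and $X\subseteq\mathbb{R}^d$ the set of permitted noise values.

**Assumption 1.** The set $X$ is nonempty and compact, $\sum_ig_i=1$, and every $g_i$ is $L$-Lipschitz for some $L>0$.

A *scheme* is a map $\mu\colon\mathbb{R}^d\to\mathcal P(X)$. Its smoothed classifier is $g^\mu(x)=\langle\tau_xg,\mu(x)\rangle$, with decision regions and certified radius

$$A_i^\mu=\{x:g_i^\mu(x)>g_j^\mu(x)\text{ for all }j\ne i\},\qquad r^\mu(x,y)=\delta_{A^\mu_y}(x).$$

Thus ties count as errors, and an error has radius zero. Let $D$ be a Borel probability measure on $\mathbb{R}^d\times\mathcal Y$. Put $D_i=D(\cdot\times\{i\})$, and let $E$ denote expectation over $(x,y)\sim D$. The optimal smoothing problem is

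$$p^\star=\sup_\mu E\,r^\mu(x,y).\tag{3}$$

We also consider the two feasible sets of Anderson et al. (2022),

$$\mathcal F_K=\{\mu:\operatorname{Lip}(\mu)\le K\},\qquad\mathcal F'_C=\{\mu:\operatorname{Lip}(g_i^\mu)\le C\text{ for all }i\},$$

and write $p_K^\star$ for the supremum in (3) restricted to $\mathcal F_K$.

### 2.2. Surrogate Duality

The following statement collects Propositions 1 and 2, Lemmas 1 and 2, and Theorem 2 of the earlier paper.

**Theorem 1** (Anderson et al., 2022)**.** *Suppose also that $g$ is continuously differentiable and that $X$ contains $0$ and has positive volume. Let $C=L+K$. Then $\mathcal F_K\subseteq\mathcal F'_C$, and every $\mu\in\mathcal F'_C$ satisfies*

$$\frac{2g_y^\mu(x)-1}{2C}\le r^\mu(x,y).\tag{4}$$

*For a single pair $(x,y)$ and a constant $C_b\ge0$, the program*

$$\sup\left\{\langle\tau_xg_y,\eta\rangle-\tfrac12:\ \eta\in\mathcal P(X),\ \|\langle\tau_x\nabla g_i,\eta\rangle\|_\infty\le C_b\text{ for all }i\right\}$$

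*has no duality gap if it is feasible.*

The left side of (4) never exceeds $1/(2C)$, and the one-point program ignores competition between data points. A duality theorem for (3) therefore needs a different program.

## 3. Characterizing the Achievable Radii

The largest margin that smoothing can give to class $i$ at $x$ is

$$M_i(x)=\max_{\eta\in\mathcal P(X)}\ \min_{j\ne i}\ \langle\tau_x(g_i-g_j),\eta\rangle.$$

The maximum exists by weak compactness, and $M_i$ is $2L$-Lipschitz. For $\gamma\ge0$, define the open set $U_i^\gamma=\{M_i>\gamma\}$ and its depth $R_i^\gamma=\delta_{U_i^\gamma}$. If $D_i=0$, class $i$ contributes nothing to (3), and we instead set $U_i^\gamma=\emptyset$. We omit the superscript when $\gamma=0$.

For a class with $D_i\ne0$, every scheme has $r^\mu(x,i)\le R_i(x)$. Equality holds for a scheme that attains $M_i$ at every input. The next assumption is therefore equivalent to $p^\star<\infty$.

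**Assumption 2.** $E\,R_y(x)<\infty$.

Both assumptions are in force from now on. In particular, every $R_i$ is finite. A *packing* is a tuple $A=(A_1,\dots,A_n)$ of pairwise disjoint open sets $A_i\subseteq U_i$, and its value is $\operatorname{val}(A)=E\,\delta_{A_y}(x)$.

**Proposition 1.** *We have $p^\star=\max_A\operatorname{val}(A)$, and some scheme attains $p^\star$. If $n=2$, some scheme in $\mathcal F'_L$ attains $p^\star$.*

Packings can also be realized approximately by schemes that vary slowly in total variation. For $K>0$, put

$$\rho=\frac{d+2}{K},\qquad\gamma=5L\rho,\qquad\varepsilon_K=\rho+E\left(R_y(x)-R_y^\gamma(x)\right).$$

**Proposition 2.** *For all $K>0$, we have $p^\star-\varepsilon_K\le p^\star_K\le p^\star$. Moreover, $\varepsilon_K\to0$ as $K\to\infty$.*

The base classifier now enters only through the sets $U_i$. What remains is the nonconvex problem of dividing their overlaps among the classes.

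## 4. Lifted Optimization

Let $\Lambda_i$ be the measure on $\mathbb{R}^d\times[0,\infty)$ given by

$$d\Lambda_i(x,t)=\mathbf 1\{t<R_i(x)\}\,dD_i(x)\,dt.$$

It is finite by Assumption 2. Our linear program is

$$\bar p=\sup\Big\{\sum_i\langle\varphi_i,\Lambda_i\rangle:\ \varphi_i(x,t)\le h_i(z)\text{ whenever }\|z-x\|\le t,\quad\sum_ih_i\le1\Big\},\tag{5}$$

where $\varphi_i$ and $h_i$ are Borel functions with values in $[0,1]$. The variable $h_i$ relaxes the indicator of $A_i$, and $\varphi_i(x,t)$ relaxes the statement that $x$ is certified at radius $t$. Lifting a function to the indicator of its subgraph is a known device in image labeling (Ishikawa, 2003).

To eliminate $\varphi$, define for any Borel $h\colon\mathbb{R}^d\to[0,1]^n$

$$w(h)=E\int_0^{R_y(x)}\inf_{B(x,t)}h_y\ dt,\qquad S_i(s)=\{z\in U_i:h_i(z)>s\}.$$

Call $h$ *feasible* if $\sum_ih_i\le1$ everywhere.

**Lemma 1.** *We have $\bar p=\sup\{w(h):h\text{ feasible}\}$. Every Borel $h\colon\mathbb{R}^d\to[0,1]^n$ satisfies $w(h)=E\int_0^1\delta_{S_y(s)}(x)\,ds$.*

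### 4.1. Rounding All Radii at Once

We must turn $h$ into a single packing without losing much at any scale. Draw independent exponential variables $\theta_1,\dots,\theta_n$ of mean one. Score each class by the depth of its random level set, and predict the class with the highest score:

$$F_i=\delta_{S_i(\theta_i)},\qquad A_i=\{F_i>F_j\text{ for all }j\ne i\},\qquad\hat r(x,y)=\tfrac12\Big(F_y(x)-\max_{j\ne y}F_j(x)\Big)_+.$$

**Lemma 2.** *The tuple $A$ is a packing, and $\delta_{A_y}(x)\ge\hat r(x,y)$. If $\sum_ih_i(x)\le1$ for $D$-almost every $(x,y)$, then $E_\theta E\,\hat r(x,y)\ge w(h)/(2e)$.*

The factor $1/e$ comes from isolating one competitor by independent sampling, as in algorithms for unique coverage (Demaine et al., 2008). The factor $1/2$ is the usual Lipschitz margin bound. The scores involve no choice of radius, so one draw serves all scales.

### 4.2. Dualizing the Full Problem

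An *attack* is a tuple $\pi=(\pi_1,\dots,\pi_n)$, where $\pi_i$ is a positive measure on triples $(x,t,u)$ with $\|u\|\le1$ whose $(x,t)$-marginal is $\Lambda_i$. Let $\nu_i^\pi$ be the image of $\pi_i$ under $(x,t,u)\mapsto x+tu$. The dual of (5) is

$$\bar d=\inf\left\{\nu(\mathbb{R}^d):\ \pi\text{ an attack},\ \nu\text{ a measure},\ \nu\ge\nu_i^\pi\text{ for all }i\right\}.\tag{6}$$

The attacker receives one copy of $(x,y)$ for each budget $t<R_y(x)$, and moves the copies so that the classes overlap as much as possible. Copies with different budgets may be played against each other. With a single budget, (6) would be the barycenter problem of García Trillos et al. (2023), on which it is modeled.

**Theorem 2.** *The following hold for every norm.*

1. *Strong duality holds, $\bar p=\bar d$, and both values are attained.*
2. *$p^\star\le\bar d\le\min\{n/2,\,2e\}\,p^\star$.*
3. *If $n=2$ or $d=1$, then $p^\star=\bar d$.*

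Theorem 2 requires no discretization, differentiability or feasibility hypothesis. Every attack gives an upper bound on the average radius of every scheme. Propositions 1 and 2 transfer the theorem directly to the feasible sets of Anderson et al. (2022).

**Corollary 1.** *For every $K>0$,*

$$\frac{\bar d}{\min\{n/2,\,2e\}}-\varepsilon_K\le p_K^\star\le\bar d.$$

*If $n=2$, then $\max_{\mu\in\mathcal F'_C}E\,r^\mu(x,y)=\bar d$ for every $C\ge L$.*

The second statement is strong duality for the nonconvex problem itself, over the set on which the surrogate (4) is valid.

### 4.3. Solving the Empirical Problem

Let $D$ be the empirical distribution of $(x_1,y_1),\dots,(x_N,y_N)$. Put $Z=\{x_1,\dots,x_N\}$ and $R^{(j)}=R_{y_j}(x_j)$. Lemma 2 uses the constraint $\sum_ih_i\le1$ only at the data, so we may drop it elsewhere.

Let $0=t_{j,0}<\dots<t_{j,m_j}=R^{(j)}$ list $R^{(j)}$ and all smaller distances from $x_j$ to points of $Z$. Define

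$$\begin{aligned}\hat p=\max\ \ &\frac1N\sum_{j=1}^N\sum_{l=0}^{m_j-1}(t_{j,l+1}-t_{j,l})\,\varphi_{j,l}\\ \text{subject to}\ \ &\varphi_{j,l}\le h_{y_j}(z)\quad\text{for }z\in Z\text{ with }\|z-x_j\|\le t_{j,l},\\ &h(z)\ge0,\quad\textstyle\sum_ih_i(z)\le1\quad\text{for }z\in Z.\end{aligned}\tag{7}$$

This linear program has at most $N^2+nN$ variables and $O(N^3+nN)$ constraints, regardless of $d$.

**Theorem 3.** *Suppose that the labels, the distances $\|x_j-x_k\|$ and the radii $R^{(j)}$ are given, the last two as rational numbers.*

1. *For every $n$, we have $p^\star\le\bar p\le\hat p\le2e\,p^\star$.*
2. *For $n=2$, an optimal packing and $p^\star$ can be computed in polynomial time.*
3. *For $n=3$, computing $p^\star$ is NP-hard, even for the $\ell_\infty$-norm (with $d$ part of the input).*

Computing $R^{(j)}$ is a separate verification problem for $g$, and we make no claim about its cost.

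## 5. Examples

Three examples show the limits of the two linear programs. The first concerns the confidence surrogate.

**Proposition 3.** *For every $T\ge3$, there is an instance with $d=1$ and $n=2$, satisfying the hypotheses of Theorem 1, with the following property for all $C\ge L$. Every maximizer over $\mathcal F'_C$ of the expected surrogate (4) has average radius at most $1$, while some scheme in $\mathcal F'_C$ has average radius at least $T/3$.*

The second shows that Theorem 2 lists every case in which the lifted program is always exact. It uses an odd cycle, the standard obstruction at a fixed radius (see Zhang et al., 2026). Additional data points are needed to stop a packing from evading the cycle by shrinking its radii.

**Proposition 4.** *For every $n\ge3$, every $d\ge2$ and every norm, some instance has $p^\star<\bar d$.*

The third limits how far the factor $2e$ can be lowered.

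**Proposition 5.** *For every $\kappa<2$, there are $n$, $d$, a norm and an instance with $\bar d>\kappa p^\star$.*

## 6. Conclusions and Future Work

We have given a linear program with attained strong duality that determines the optimal average certified radius of input-dependent smoothing. It is exact for two classes or one input dimension, and otherwise accurate within a universal factor. Three questions remain open: 1) the best universal factor, which we place only between $2$ and $2e$, 2) an exact dual for $p_K^\star$ at a fixed $K$, and 3) efficient bounds on the radii $R_i(x)$ for large networks.

## A. Supplementary Materials for Section 3 (Characterizing the Achievable Radii)

**Proposition 1.** *We have $p^\star=\max_A\operatorname{val}(A)$, and some scheme attains $p^\star$. If $n=2$, some scheme in $\mathcal F'_L$ attains $p^\star$.*

*Proof.* A scheme $\mu$ gives the packing $A_i=U_i\cap\operatorname{int}A_i^\mu$. Its value is $E\,r^\mu(x,y)$, because $A_i^\mu\subseteq U_i$ whenever $D_i\ne0$. Conversely, given a packing, let $\mu(x)$ attain $M_i(x)$ for $x\in A_i$, and choose it arbitrarily elsewhere. Then $A_i\subseteq A_i^\mu$. Hence $p^\star=\sup_A\operatorname{val}(A)$, and an optimal packing yields an optimal scheme.

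Take packings $A^k$ whose values tend to $p^\star$. The functions $\delta_{A_i^k}$ are $1$-Lipschitz and lie between $0$ and $R_i$. By the Arzelà–Ascoli theorem, along a subsequence they converge pointwise to $1$-Lipschitz functions $\sigma_i\le R_i$. These satisfy $\sigma_i\sigma_j=0$ for $i\ne j$. The sets $A_i=\{\sigma_i>0\}$ therefore form a packing with $\delta_{A_i}\ge\sigma_i$. Dominated convergence gives $\operatorname{val}(A)\ge E\,\sigma_y(x)=p^\star$.

Now let $n=2$, and define

$$\ell(x)=\min_{\epsilon\in X}g_1(x+\epsilon)-\tfrac12,\qquad u(x)=\max_{\epsilon\in X}g_1(x+\epsilon)-\tfrac12.$$

Both functions are $L$-Lipschitz, with $M_1=2u$ and $M_2=-2\ell$. By (2), the function

$$q=\max\{\ell,\ \min\{u,\ L(\delta_{A_1}-\delta_{A_2})\}\}$$

is also $L$-Lipschitz. Since $\ell\le q\le u$, at each $x$ some mixture $\mu(x)$ of two point masses has $g_1^\mu(x)=\frac12+q(x)$ and $g_2^\mu(x)=\frac12-q(x)$. Thus $\mu\in\mathcal F'_L$.

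On $A_1$, both $u$ and $\delta_{A_1}-\delta_{A_2}$ are positive, so $q>0$. On $A_2$, both $\ell$ and $\delta_{A_1}-\delta_{A_2}$ are negative, so $q<0$. Hence $A_i\subseteq A_i^\mu$, and $\mu$ is optimal. □

**Proposition 2.** *For all $K>0$, we have $p^\star-\varepsilon_K\le p^\star_K\le p^\star$. Moreover, $\varepsilon_K\to0$ as $K\to\infty$.*

*Proof.* The upper bound is immediate. For the lower bound, we first build one Lipschitz scheme for each class. Let $\eta_{i,z}$ attain $M_i(z)$. Let $c$ be a Borel map that rounds to a grid so fine that $\|c(z)-z\|\le\rho/4$. Define the convex combination

$$\mu_i(x)=\frac1{\operatorname{vol}B(0,\rho)}\int_{B(x,\rho)}\eta_{i,c(z)}\,dz.$$

For $z\in B(x,\rho)$ we have $\|c(z)-x\|\le5\rho/4$. So for every $j\ne i$,

$$\langle\tau_x(g_i-g_j),\eta_{i,c(z)}\rangle\ge M_i(c(z))-\tfrac52L\rho\ge M_i(x)-5L\rho.$$

Hence $\mu_i$ predicts class $i$ throughout $U_i^\gamma$.

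If $\|x-x'\|=s$, then $B(x,\rho)\cap B(x',\rho)$ contains a ball of radius $(\rho-s/2)_+$ about the midpoint. Bounding the volume of the symmetric difference gives

$$\|\mu_i(x)-\mu_i(x')\|_{\rm TV}\le2\Big(1-\big(1-\tfrac{s}{2\rho}\big)_+^d\Big)\le\frac{ds}{\rho}.$$

We now join these schemes. Take an optimal packing $A$, and put $A_i'=A_i\cap U_i^\gamma$ and $\psi_i=\min\{1,\delta_{A_i'}/\rho\}$. Fix $\eta_0\in\mathcal P(X)$ and set

$$\mu(x)=\eta_0+\sum_i\psi_i(x)\,(\mu_i(x)-\eta_0).$$

At most one $\psi_i(x)$ is nonzero, so $\mu(x)\in\mathcal P(X)$. By (2),

$$\|\mu(x)-\mu(x')\|_{\rm TV}\le2\sum_i|\psi_i(x)-\psi_i(x')|+\sum_i\psi_i(x)\|\mu_i(x)-\mu_i(x')\|_{\rm TV}\le\frac{(d+2)s}{\rho}=Ks.$$

Thus $\mu\in\mathcal F_K$. Wherever $\delta_{A_i'}\ge\rho$, the scheme equals $\mu_i$ and predicts $i$. Using $\delta_{A_y}\le R_y$, we obtain

$$r^\mu(x,y)\ge\min\{\delta_{A_y}(x),R_y^\gamma(x)\}-\rho\ge\delta_{A_y}(x)-\big(R_y(x)-R_y^\gamma(x)\big)-\rho.$$

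Taking expectations gives the lower bound.

Finally, $M_i$ has a positive minimum on every closed ball inside $U_i$. Hence $R_i^\gamma\uparrow R_i$ as $\gamma\downarrow0$, and $\varepsilon_K\to0$ by dominated convergence. □

## B. Supplementary Materials for Section 4 (Lifted Optimization)

**Lemma 1.** *We have $\bar p=\sup\{w(h):h\text{ feasible}\}$. Every Borel $h\colon\mathbb{R}^d\to[0,1]^n$ satisfies $w(h)=E\int_0^1\delta_{S_y(s)}(x)\,ds$.*

*Proof.* For $t>0$, put $H_i(x,t)=\inf_{B(x,t)}h_i$. This function is Borel, since $H_i(x,t)\ge s$ exactly when $t\le\delta_{\{h_i\ge s\}}(x)$. It is also nonincreasing in $t$.

The constraints of (5) force $\varphi_i\le H_i$ for $t>0$. The right limit $\varphi_i(x,t)=H_i(x,t+)$ satisfies the constraints on $\varphi_i$, and for each $x$ it equals $H_i(x,t)$ except at countably many $t$. This proves the first claim.

For $0<t\le R_i(x)$, we have

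$$s<H_i(x,t)\ \Longrightarrow\ t\le\delta_{S_i(s)}(x)\ \Longrightarrow\ s\le H_i(x,t).$$

Thus $H_i(x,t)=\int_0^1\mathbf 1\{t\le\delta_{S_i(s)}(x)\}\,ds$. Integrating over $t$ and using $\delta_{S_i(s)}\le R_i$ proves the second claim. □

The depth $\delta_{S_i(s)}(x)$ is nonincreasing in $s$. For every integer $m\ge2$, Lemma 1 therefore gives

$$w_m(h):=\frac1m\sum_{l=1}^{m-1}E\,\delta_{S_y(l/m)}(x)\ \ge\ w(h)-\frac1mE\,R_y(x).\tag{8}$$

**Lemma 2.** *The tuple $A$ is a packing, and $\delta_{A_y}(x)\ge\hat r(x,y)$. If $\sum_ih_i(x)\le1$ for $D$-almost every $(x,y)$, then $E_\theta E\,\hat r(x,y)\ge w(h)/(2e)$.*

*Proof.* The sets $A_i$ are open and disjoint. On $A_i$ we have $F_i>0$, so $A_i\subseteq U_i$. Each $F_y-F_j$ is $2$-Lipschitz, which gives $\delta_{A_y}(x)\ge\hat r(x,y)$. The scores are monotone in $\theta_i$ and continuous in $x$, hence jointly measurable.

Fix $(x,y)$ with $\sum_ih_i(x)\le1$. Consider the event that $\theta_j\ge h_j(x)$ for all $j\ne y$. It is independent of $\theta_y$ and has probability

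$$\exp\Big(-\sum_{j\ne y}h_j(x)\Big)\ge e^{h_y(x)-1}.$$

On this event, $x\notin S_j(\theta_j)$ for all $j\ne y$, so $\hat r(x,y)=F_y(x)/2$. Since $\delta_{S_y(s)}(x)=0$ for $s\ge h_y(x)$,

$$E_\theta F_y(x)=\int_0^{h_y(x)}e^{-s}\,\delta_{S_y(s)}(x)\,ds\ge e^{-h_y(x)}\int_0^1\delta_{S_y(s)}(x)\,ds.$$

Multiplying the two bounds gives $E_\theta\hat r(x,y)\ge\frac1{2e}\int_0^1\delta_{S_y(s)}(x)\,ds$. Averaging over $D$ and applying Lemma 1 completes the proof. □

**Theorem 2.** *(1) $\bar p=\bar d$, and both values are attained. (2) $p^\star\le\bar d\le\min\{n/2,2e\}\,p^\star$. (3) If $n=2$ or $d=1$, then $p^\star=\bar d$.*

*Proof.* *Weak duality.* For feasible points of (5) and (6),

$$\sum_i\langle\varphi_i,\Lambda_i\rangle\le\sum_i\int h_i(x+tu)\,d\pi_i=\sum_i\langle h_i,\nu_i^\pi\rangle\le\nu(\mathbb{R}^d).$$

*Strong duality and dual attainment.* Let $\mathcal H$ be the convex set of continuous feasible $h$, with the supremum norm. Let $\Pi$ be the set of attacks, with the topology of weak convergence. It is nonempty, convex and closed. It is also tight, since the $(x,t)$-marginals are fixed finite measures and $u$ ranges over a compact set. By Prokhorov's theorem, $\Pi$ is compact.

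The function $G(h,\pi)=\sum_i\int h_i(x+tu)\,d\pi_i$ is affine and continuous in each argument. For such a function on a product of convex sets, the second of which is compact, the minimax theorem of Sion (1958) gives

$$\sup_{h\in\mathcal H}\min_{\pi\in\Pi}G(h,\pi)=\min_{\pi\in\Pi}\sup_{h\in\mathcal H}G(h,\pi).\tag{9}$$

Fix $h\in\mathcal H$ and $\varepsilon>0$. The functions $\varphi_i(x,t)=\min_{\bar B(x,t)}h_i$ are continuous and satisfy the constraints of (5). Choose a sequence dense in the unit ball, and let $u_i(x,t)$ be its first member $u$ with $h_i(x+tu)<\varphi_i(x,t)+\varepsilon$. These Borel maps define an attack with $G(h,\pi)\le\bar p+\varepsilon E\,R_y(x)$. So the left side of (9) is at most $\bar p$.

Let $\pi$ attain the right side of (9). Let $a_i$ be the density of $\nu_i^\pi$ with respect to $\lambda=\sum_i\nu_i^\pi$, and put $\nu=(\max_ia_i)\lambda$. Then $(\pi,\nu)$ is feasible for (6). Partition $\mathbb{R}^d$ into Borel sets $P_i$ on which $a_i$ is maximal, so that $\nu(\mathbb{R}^d)=\sum_i\nu_i^\pi(P_i)$.

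Choose compact sets $P_i'\subseteq P_i$ with $\nu_i^\pi(P_i\setminus P_i')<\varepsilon$. For large $k$, the functions $h_i=(1-k\operatorname{dist}(\cdot,P_i'))_+$ have disjoint supports. They form an element of $\mathcal H$ with $G(h,\pi)\ge\nu(\mathbb{R}^d)-n\varepsilon$. By (9), $\nu(\mathbb{R}^d)\le\bar p$. Together with weak duality, this shows that $\bar p=\bar d$ and that $(\pi,\nu)$ is optimal.

*Primal attainment.* Take feasible $h^k$ with $w(h^k)\to\bar p$, and let $S_i^k(s)$ be their level sets. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $\delta_{S_i^k(s)}\to\sigma_{i,s}$ pointwise for every $i$ and every rational $s\in(0,1)$. Each $\sigma_{i,s}$ is $1$-Lipschitz and at most $R_i$. Define the lower semicontinuous functions

$$h_i(z)=\sup\{s\in\mathbb{Q}\cap(0,1):\sigma_{i,s}(z)>0\},\qquad\sup\emptyset=0.$$

If $\sigma_{i,s}(z)>0$, then $h_i^k(z)>s$ for all large $k$. Hence $h_i\le\liminf_kh_i^k$, and $h$ is feasible.

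For $s'<s$, the level set $S_i(s')$ of $h$ contains $\{\sigma_{i,s}>0\}$, so $\delta_{S_i(s')}\ge\sigma_{i,s}$. Lemma 1, dominated convergence and (8) give

$$w(h)\ge\frac1m\sum_{l=1}^{m-1}E\,\sigma_{y,l/m}(x)=\lim_kw_m(h^k)\ge\bar p-\frac1mE\,R_y(x).$$

Letting $m\to\infty$ shows that $h$, with the $\varphi$ from the proof of Lemma 1, is optimal. This proves part 1.

*Comparison with $p^\star$.* For a packing $A$, the functions $h_i=\mathbf 1_{A_i}$ are feasible and have $w(h)=\operatorname{val}(A)$. Thus $p^\star\le\bar p$ by Proposition 1. Lemma 2 and Proposition 1 give $\bar p\le2e\,p^\star$.

For the factor $n/2$, we adapt a threshold argument for independent sets in colored graphs (Hochbaum, 1983; see also Zhang et al., 2026). Let $h$ be feasible and put $W_i=\int_0^1\langle\delta_{S_i(s)},D_i\rangle\,ds$, so that $w(h)=\sum_iW_i$. For $i\ne j$, the sets $S_i(s)$ and $S_j(1-s)$ are disjoint. Their interiors form a packing, with all other sets empty. Integrating its value over $s\in(0,1)$ gives $W_i+W_j\le p^\star$. Averaging over pairs gives $2w(h)/n\le p^\star$. This proves part 2, and part 3 for $n=2$.

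*The case $d=1$.* Let $h$ be feasible and fix $m\ge2$. List, with multiplicity, the connected components of $\operatorname{int}S_i(l/m)$ for $i\in\mathcal Y$ and $1\le l<m$. This is a countable family of open intervals $I$, each with a label $i(I)$. A point $z$ lies in at most $\sum_imh_i(z)\le m$ of them.

Any finite subfamily splits into $m$ groups of pairwise disjoint intervals. To see this, process the intervals in order of left endpoint. The current interval and all earlier ones that meet it have a common point, so at most $m-1$ groups are unavailable.

In each group, the unions of the intervals with a common label form a packing. Its value is the sum of $\langle\delta_I,D_{i(I)}\rangle$ over the group. The sum over the finite subfamily is therefore at most $mp^\star$. Exhausting the family gives $w_m(h)\le p^\star$. By (8), letting $m\to\infty$ gives $w(h)\le p^\star$. □

The next two lemmas supply the instances used in Theorem 3 and Section 5.

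**Lemma 3.** *For any finite sets $Z_1,\dots,Z_n\subseteq\mathbb{R}^d$, there are a ball $X$ and a classifier $g$ satisfying Assumption 1 such that $\{M_i>0\}=Z_i+B(0,1)$ for all $i$.*

*Proof.* Choose $\varepsilon\in(0,1/2)$ so that the balls $B(z,\varepsilon)$ about distinct points of $\bigcup_iZ_i$ are disjoint. Put $X=\bar B(0,1-\varepsilon)$. Let $O_i$ be the union of the shells

$$\left\{x:\ \varepsilon\big(1-\tfrac1k\big)<\|x-z\|<\varepsilon\big(1-\tfrac1{k+1}\big)\right\},\qquad z\in Z_i,\quad k\ge1,\quad k\equiv i\pmod n.$$

The sets $O_i$ are open and disjoint. Each $O_i$ lies in $Z_i+B(0,\varepsilon)$ and contains, about every $z\in Z_i$, spheres of radius arbitrarily close to $\varepsilon$. Hence $O_i-X=Z_i+B(0,1)$.

Set $g_i=\delta_{O_i}+\frac1n\big(1-\sum_j\delta_{O_j}\big)$, which satisfies Assumption 1. If $x+X$ meets $O_i$, a point mass shows that $M_i(x)>0$. Otherwise $g_i\le g_j$ on $x+X$ for all $j$, so $M_i(x)\le0$. □

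Let $\Gamma=(V,\mathcal E)$ be a graph with independence number $\alpha(\Gamma)$ and a proper coloring $c\colon V\to\{1,2,3\}$. Suppose we are given distinct points $z_v$ for $v\in V$ and $z_{uv}$ for $uv\in\mathcal E$, with $\|z_u-z_{uv}\|=\|z_v-z_{uv}\|=1$. The *sample of $\Gamma$* contains $(z_v,c(v))$ for each vertex, and both $(z_{uv},c(u))$ and $(z_{uv},c(v))$ for each edge. Its size is $N=|V|+2|\mathcal E|$.

**Lemma 4.** *If $R_y(x)=1$ throughout the sample of $\Gamma$, then $Np^\star\le|\mathcal E|+\alpha(\Gamma)$. Equality holds if all pairs of the given points, other than a vertex and an incident edge, are at distance at least $2$.*

*Proof.* Let $A$ be a packing and put $a_v=\delta_{A_{c(v)}}(z_v)\in[0,1]$. At $z_{uv}$, at most one label has positive depth. If that label is $c(u)$, the depth is at most $1-a_v$. This follows from (1) when $a_v>0$, and from $R_{c(u)}(z_{uv})=1$ otherwise. So the two samples at $z_{uv}$ contribute at most $1-\min\{a_u,a_v\}$.

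Let $V_s=\{v:a_v>s\}$, and let $\mathcal E_s$ be the set of edges inside $V_s$. Then

$$N\operatorname{val}(A)\le|\mathcal E|+\sum_va_v-\sum_{uv\in\mathcal E}\min\{a_u,a_v\}=|\mathcal E|+\int_0^1\big(|V_s|-|\mathcal E_s|\big)\,ds.$$

Deleting one endpoint of each edge in $\mathcal E_s$ leaves an independent subset of $V_s$. The integrand is therefore at most $\alpha(\Gamma)$.

For equality, take a maximum independent set $I$. Give $B(z_v,1)$ the label $c(v)$ for each $v\in I$. Give each $B(z_{uv},1)$ the color of an endpoint, choosing the endpoint in $I$ if there is one. Under the distance hypothesis, balls that meet have the same label. They form a packing of value at least $(|\mathcal E|+\alpha(\Gamma))/N$. □

**Theorem 3.** *For empirical $D$, given the labels, distances and radii $R^{(j)}$: (1) $p^\star\le\bar p\le\hat p\le2e\,p^\star$. (2) For $n=2$, the problem is solvable in polynomial time. (3) For $n=3$ and the $\ell_\infty$-norm, computing $p^\star$ is NP-hard.*

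*Proof.* *Part 1.* Given values of $h$ on $Z$ that satisfy the constraints of (7), extend every $h_i$ by $1$ outside $Z$. For $t_{j,l}<t\le t_{j,l+1}$, we have $B(x_j,t)\cap Z=\bar B(x_j,t_{j,l})\cap Z$. So $w(h)$ equals the objective of (7), maximized over $\varphi$.

Raising a feasible $h$ to $1$ outside $Z$ cannot decrease $w(h)$, so $\bar p\le\hat p$. Lemma 2, applied to the extension of an optimizer of (7), gives $\hat p\le2e\,p^\star$.

*Part 2.* Let $P$ and $Q$ index the samples with labels $1$ and $2$. If either is empty, the balls $B(x_j,R^{(j)})$ give an optimal packing. Otherwise, let $\mathcal L$ be the set of $f\in\mathbb{R}^N$ satisfying

$$|f_j-f_k|\le\|x_j-x_k\|\ \ \text{for all }j,k,\qquad f_j\le R^{(j)}\ \ (j\in P),\qquad f_j\ge-R^{(j)}\ \ (j\in Q).$$

This is a nonempty bounded polytope, closed under coordinatewise maximum $\vee$ and minimum $\wedge$. We claim that

$$Np^\star=\max_{f\in\mathcal L}\Big(\sum_{j\in P}(f_j)_++\sum_{j\in Q}(-f_j)_+\Big).$$

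A packing gives $f_j=\delta_{A_1}(x_j)-\delta_{A_2}(x_j)$, which lies in $\mathcal L$ by (2) and has objective $N\operatorname{val}(A)$. Conversely, $f\in\mathcal L$ gives the packing

$$A_1=\bigcup_{j\in P}B(x_j,(f_j)_+),\qquad A_2=\bigcup_{j\in Q}B(x_j,(-f_j)_+),$$

for which $N\operatorname{val}(A)$ is at least the objective. This proves the claim.

Since $(-f_j)_+=(f_j)_+-f_j$, it follows that

$$Np^\star=\max_{J\subseteq\{1,\dots,N\}}\Phi(J),\qquad\Phi(J)=\max_{f\in\mathcal L}\Big(\sum_{j\in J}f_j-\sum_{j\in Q}f_j\Big).$$

Each $\Phi(J)$ is the value of a linear program of polynomial size. We now use the lattice argument of Topkis (1978). If $f$ and $f'$ attain $\Phi(J)$ and $\Phi(J')$, then

$$\sum_Jf_j+\sum_{J'}f_j'\le\sum_{J\cup J'}(f\vee f')_j+\sum_{J\cap J'}(f\wedge f')_j,\qquad f+f'=f\vee f'+f\wedge f'.$$

Thus $\Phi(J)+\Phi(J')\le\Phi(J\cup J')+\Phi(J\cap J')$, so $-\Phi$ is submodular. A rational submodular function with a polynomial-time evaluation oracle can be minimized in polynomial time (Grötschel et al., 1981). This yields an optimal $J$, then $f$, and then the packing.

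*Part 3.* Computing the independence number is NP-hard (Karp, 1972). Subdividing every edge twice raises it by exactly the original number of edges (Poljak, 1974). Let $\Gamma$ be the subdivided graph. Color the original vertices $1$, and the two new vertices on each original edge $2$ and $3$.

On $V\cup\mathcal E$, give distance $1$ to each vertex and incident edge, and distance $2$ to all other distinct pairs. This is a metric. Mapping each element to its vector of distances embeds it isometrically in the $\ell_\infty$-norm. Append a zero coordinate, and apply Lemma 3 with $Z_i$ the inputs labeled $i$ in the sample of $\Gamma$.

A unit step in the last coordinate leaves every $U_i$, so all $R^{(j)}$ equal $1$. Lemma 4 gives $Np^\star=|\mathcal E|+\alpha(\Gamma)$, which completes the reduction. □

## C. Supplementary Materials for Section 5 (Examples)

**Proposition 3.** *For every $T\ge3$, there is a binary scalar instance in which, for all $C\ge L$, the surrogate's maximizers over $\mathcal F'_C$ have average radius at most $1$, while the optimum over $\mathcal F'_C$ is at least $T/3$.*

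*Proof.* Let $X=[-1,1]$. Choose a Lipschitz, continuously differentiable $g_1\colon\mathbb{R}\to[0,1]$ with $g_1(0)=1$, such that $g_1>\frac12$ on $(-\frac12,\frac12)\cup(T,\infty)$ and $g_1<\frac12$ outside the closure of that set. Put $g_2=1-g_1$. Let $D$ give mass $2/3$ to $(0,1)$ and mass $1/3$ to $(0,2)$. Then

$$U_1=(-\tfrac32,\tfrac32)\cup(T-1,\infty),\qquad U_2=(-\infty,T+1).$$

The expected surrogate is $(2g_1^\mu(0)-1)/(6C)$. The scheme that adds no noise lies in $\mathcal F'_C$ and has $g_1^\mu(0)=1$, so every maximizer has $g_1^\mu(0)=1$. Its average radius is at most $\frac23R_1(0)=1$.

The packing $(\emptyset,U_2)$ has value $(T+1)/3$. By Proposition 1, some scheme in $\mathcal F'_L\subseteq\mathcal F'_C$ does at least as well. □

**Proposition 4.** *For every $n\ge3$, every $d\ge2$ and every norm, some instance has $p^\star<\bar d$.*

*Proof.* The unit sphere is connected, so there are unit vectors $a,b$ with $\|a-b\|=1$. They are linearly independent. For a large odd $m$, take the triangle with corners $0$, $2ma$ and $2mb$. Cut its sides into $3m$ segments of length $2$.

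Let $\Gamma$ be the cycle whose vertices are these segments. Take $z_v$ to be the midpoint of $v$, and $z_{uv}$ the common endpoint of $u$ and $v$. Give color $3$ to the middle segment $v_0$ of one side, and color the other segments $1$ and $2$ alternately. Apply Lemma 3 with $Z_i$ the inputs labeled $i$ in the sample of $\Gamma$, so that $Z_i=\emptyset$ for $i>3$.

Each sample input $x$ maximizes over the triangle some linear functional $\xi$ of dual norm one. If $u$ is a unit vector with $\xi(u)=1$, then $x+u$ is at distance at least $1$ from the triangle. Hence $R_y(x)=1$ on the sample. Since $N=9m$ and $\alpha(\Gamma)=(3m-1)/2$, Lemma 4 gives

$$p^\star\le\frac12-\frac1{18m}.$$

For large $m$, the only other segments at distance less than $2$ from $v_0$ are its two neighbors. These are collinear with $v_0$ and at distance $2$ from each other. A point of $U_1\cap U_2\cap U_3$ would be at distance less than $1$ from both neighbors, which is impossible. So $h_i=\frac12\mathbf 1_{U_i}$ is feasible, and $\bar d\ge w(h)=\frac12$. □

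**Proposition 5.** *For every $\kappa<2$, there are $n$, $d$, a norm and an instance with $\bar d>\kappa p^\star$.*

*Proof.* Let $m\ge2$, $k=m^2$ and $n=m^3$. Identify $\mathbb{R}^{n-1}$ with the hyperplane $\{z\in\mathbb{R}^n:\sum_iz_i=k\}$, with distance

$$\|z-z'\|=\tfrac12\|z-z'\|_1=\sum_i(z_i-z_i')_+.$$

Let $D$ be uniform on the pairs $(\mathbf 1_J,i)$ with $J\subseteq\mathcal Y$, $|J|=k$ and $i\in J$. Apply Lemma 3 with $Z_i=\{\mathbf 1_J:|J|=k,\ i\in J\}$. Then $U_i\subseteq\{z_i>0\}$. Replacing $i$ in $J$ by an index outside $J$ moves $\mathbf 1_J$ a distance $1$ and leaves $U_i$. Hence $R_y(x)=1$ on the sample.

Put $V_i=Z_i+B(0,1-1/m)$. Every $z\in V_i$ has $z_i>1/m$. Such a $z$ is at distance less than $1$ from some $\mathbf 1_J$, so $\sum_{l\notin J}(z_l)_+<1$. It follows that $z$ lies in at most $k+m$ of the sets $V_l$. The functions $h_i=\mathbf 1_{V_i}/(k+m)$ are therefore feasible, and

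$$\bar d\ge\frac{1-1/m}{k+m}.$$

Now take any packing. At each $\mathbf 1_J$, at most one label has positive depth. Call $J$ *deep* if some label $i\in J$ has depth greater than $1/2$ there. On deep sets, the map $J\mapsto J\setminus\{i\}$ is injective. Otherwise two points at distance $1$ would have depth greater than $1/2$ for different labels, contradicting (1).

The fraction of deep sets is thus at most $\binom n{k-1}/\binom nk=k/(n-k+1)$. Consequently,

$$p^\star\le\frac1{2k}\Big(1+\frac k{n-k+1}\Big).$$

The ratio of the lower bound on $\bar d$ to this upper bound on $p^\star$ tends to $2$ as $m\to\infty$. □
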